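# An Exact Criterion for Global Convergence of Passive Higher-Order Replicator Dynamics in Contractive Matrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Payoff-based higher-order replicator dynamics add a linear time-invariant (LTI) filter to the integrator of replicator dynamics. In a contractive game with an isolated interior Nash equilibrium, every strictly passive filter is known to give local convergence, and the convergence is global when the payoff matrix $F$ is symmetric. We determine all such matrix games in which passivity implies global convergence. The criterion involves symmetric matrices $P$ with zero row sums. First, if some $P$ makes $PF$ the generator of an irreducible Markov chain, then every passive filter gives global convergence. Second, if no nonzero $P$ makes $PF$ a Markov generator, then some strictly passive rational filter produces a periodic orbit. The remaining case reduces to a smaller game, so at most $n-1$ linear programs decide the question for $n$ strategies. In particular, global convergence survives small asymmetric perturbations of symmetric games, but it fails for some strictly passive filter in every zero-sum game of this class.

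**Index Terms:** Replicator dynamics, passivity, converse theorems, learning in games.

## I. Introduction

In a population game, a large number of agents choose among finitely many strategies and receive payoffs determined by their aggregate behavior [1]. A learning rule turns these payoffs into new choices, which closes a feedback loop. The rule that agents follow is rarely known precisely. It is therefore useful to know in which games a whole class of rules reaches a Nash equilibrium.

Passivity describes such classes. Fox and Shamma [3] connected it to the contractive games of Hofbauer and Sandholm [2], and the approach has since been developed for reinforcement learning [4] and no-regret learning [5]. It is well suited to higher-order rules, whose extra states model memory or anticipation [6]–[9].

The closest work is by Abdelraouf, Gupta and Shamma [10], who study the cascade of $(1/s+h(s))I_n$ with the softmax mapping. They prove that a strictly passive $h$ locally stabilizes an isolated interior equilibrium of any contractive game. Using incremental stability, they also prove global convergence in symmetric strictly contractive matrix games, and they leave the nonsymmetric case open. In [11] they show that a nonpassive $h$ is locally unstable in some static contractive game; a converse with dynamic games appears in [12]. These results do not identify the games in which passivity is a global guarantee.

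This paper identifies them among all contractive matrix games with an isolated interior equilibrium. There are two contributions. First, we define *Markovian* games through linear inequalities and prove that every passive filter converges globally in them (Theorem 1). Second, we prove that every other game has a periodic orbit under some strictly passive rational filter (Theorems 2 and 3). This applies to the Rock–Paper–Scissors example of [10], and also to strictly contractive games in which standard replicator dynamics converge globally.

The second contribution is a converse passivity theorem for a fixed nonlinear system. Earlier converse passivity theorems concern linear systems [13] or allow a nonlinear environment [14]. The periodic counterexamples of [15], [16] fix the linear part and construct the nonlinearity. Here the nonlinearity and its dimension are given, and the only freedom is one scalar rational function repeated in all channels. Our proofs borrow four classical ideas: the inequality for doubly hyperdominant matrices [17], convexification by widely separated time shifts [18], [19], smoothing by dither [20], and spacing that avoids intermodulation [21].

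## II. Notations

The probability simplex is $\Delta_n$, its vertices are $e_i$, and $\mathbf 1$ is the vector of ones. Let $\mathcal Z=\{z:\mathbf 1^\top z=0\}$, let $d=n-1$, and let $\Pi$ be the orthogonal projection onto $\mathcal Z$. We write $\max z$ for the largest entry of $z$. For a matrix $M$, $M^{\mathsf H}$ is the conjugate transpose, $M^+$ is the pseudoinverse, and $\operatorname{He}M=(M+M^{\mathsf H})/2$. The Fourier transform is $\hat u(\omega)=\int u(t)e^{-j\omega t}dt$. The letter $C$ denotes constants that may change from line to line.

The softmax mapping $\sigma(z)_i=e^{z_i}/\sum_l e^{z_l}$ is the gradient of $\log\sum_i e^{z_i}$, and

$$\max z\le \log\textstyle\sum_i e^{z_i}\le \sigma(z)^\top z+\log n. \tag{1}$$

## III. Preliminaries

### A. Higher-order replicator dynamics and passivity

In the matrix game $p=Fx$, the dynamics of [10] are

$$
\begin{aligned}
\dot r&=p, & \dot x_h&=(A_h\otimes I_n)x_h+(B_h\otimes I_n)p,\\
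z&=r+(C_h\otimes I_n)x_h, & x&=\sigma(z).
\end{aligned}\tag{2}
$$

The *filter* is $h(s)=C_h(sI-A_h)^{-1}B_h$, with a real minimal realization in which $A_h$ is Hurwitz. It is *passive* if $\operatorname{Re}h(j\omega)\ge0$ for all $\omega$. It is *strictly passive* if $\operatorname{Re}h(j\omega)\ge c/(1+\omega^2)$ for some $c>0$. For a passive filter, the positive real lemma [22, Lemma 6.2] gives $P_h\succ0$ with

$$P_hA_h+A_h^\top P_h\preceq0,\qquad P_hB_h=C_h^\top. \tag{3}$$

### B. Contractive matrix games

A state $x\in\Delta_n$ is a Nash equilibrium if its payoff vector satisfies $x^\top p=\max p$. The game $F$ is *contractive* if $w^\top Fw\le0$ for all $w\in\mathcal Z$, and *strictly contractive* if the inequality is strict for $w\neq0$. The Nash equilibria of a contractive game form a nonempty convex set [2].

**Definition 1 (Admissible Game).** A matrix game is *admissible* if it is contractive and has an isolated interior Nash equilibrium $x^*$.

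In that case $x^*$ is the only equilibrium, $\Pi Fx^*=0$, and $\Pi F$ is invertible on $\mathcal Z$.

Adding multiples of $\mathbf 1$ to $p$, to $r$, or to the blocks of $x_h$ does not affect $x$. When studying (2), we therefore replace $F$ by $\Pi F$ and take these signals in $\mathcal Z$. Then $Fx^*=0$, and the unique rest point is $r=\Pi\log x^*$, $x_h=0$. A *cycle* is a periodic solution, in these coordinates, along which $x$ is not constant.

### C. Markov certificates

**Definition 2 (Certificate).** A *certificate* for $F$ is a matrix $P$ such that

$$P=P^\top,\qquad P\mathbf 1=0,\qquad (PF)_{li}\ge0\quad\text{for all } l\ne i. \tag{4}$$

Let $F$ be admissible. The matrix $R=PF$ has zero column sums, so it generates a Markov chain with rate $R_{li}$ from $i$ to $l$. Since $Rx^*=0$ and $x^*$ is positive, this chain has no transient states. Let $q$ be the number of its communicating classes. Let the columns of $E\in\mathbb R^{n\times q}$ be the indicators of the classes. Let the columns of $X\in\mathbb R^{n\times q}$ be the distributions obtained by conditioning $x^*$ on the classes. We call $\bar F=X^\top FX$ the *quotient game*.

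**Lemma 1.** *Let $P\ne0$ be a certificate for an admissible game $F$.*

1. *We have $P\succeq0$, $\ker P=\operatorname{ran}E$, $\ker R=\operatorname{ran}X$, and $q<n$.*
2. *The game $\bar F$ is admissible, and $FX=E\bar F$.*
3. *Modulo multiples of $\mathbf 1$, the solutions of (2) with $P(r-\log x^*)=0$ and $(I\otimes P)x_h=0$ are exactly the lifts*
$$r=E\bar r+\log(X\mathbf 1),\qquad x_h=(I\otimes E)\bar x_h,\qquad x=X\bar x$$
*of the solutions for the game $\bar F$ with the same filter.*

*Proof.* The matrix $R$ is block diagonal with irreducible blocks. Hence $\ker R=\operatorname{ran}X$, $\ker R^\top=\operatorname{ran}E$, and $R$ is Hurwitz on its range. Since $\Pi F$ maps onto $\mathcal Z$, we have $\operatorname{ran}P=\operatorname{ran}R$. Thus $\ker P=\operatorname{ran}E$ and $q<n$. Along a solution of $\dot w=Rw$ in $\operatorname{ran}P$,

$$\tfrac{d}{dt}\,w^\top P^+w=2w^\top Fw\le0,\qquad w(t)\to0.$$

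Therefore $P^+\succeq0$, and so $P\succeq0$.

The relations $PFX=0$ and $X^\top E=I$ give $FX=E\bar F$. The matrix $X$ is injective and preserves sums of coordinates. Hence $\bar F$ is contractive and has the interior equilibrium $E^\top x^*$. If $\mathbf 1^\top w=0$ and $\bar Fw\in\operatorname{span}\{\mathbf 1\}$, then $\Pi FXw=0$, so $w=0$. The equilibrium is therefore isolated.

Since $\log x^*-\log(X\mathbf 1)\in\operatorname{ran}E$, the two conditions in part 3 say that $(r,x_h)$ has the displayed form. For such a state, $x=X\sigma(\bar z)$ and $p=E\bar F\sigma(\bar z)$. This proves part 3. ∎

**Definition 3 (Markovian Game).** A game with one strategy is *Markovian*. An admissible game with $n\ge2$ strategies is *Markovian* if it has a nonzero certificate whose quotient game is Markovian.

In particular, $F$ is Markovian if $PF$ is irreducible for some certificate $P$.

## IV. Global Convergence of Higher-Order Replicator Dynamics in Markovian Games

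A certificate defines a quadratic form in the scores. In this metric the game dissipates energy, and a passive scalar filter cannot create any.

**Theorem 1.** *If $F$ is Markovian and $h$ is passive, then every solution of (2) satisfies $x(t)\to x^*$.*

*Proof.* For $n\ge2$, let $P$ be as in Definition 3 and let $R=PF$. For all vectors $y$ and $x$,

$$-y^\top Rx=\sum_{l\ne i}R_{li}x_i(y_i-y_l). \tag{5}$$

Along (2), put $\varrho=r-\Pi\log x^*$, $y=z-\Pi\log x^*$, and $\xi_i=x_i/x_i^*$. Then $y_i-y_l=\log(\xi_i/\xi_l)$. Consider

$$V=\tfrac12\varrho^\top P\varrho+\tfrac12x_h^\top(P_h\otimes P)x_h\ge0.$$

Applying (5) to $\xi^\top Rx^*=0$ gives $\sum_{l\ne i}R_{li}x_i^*(\xi_i-\xi_l)=0$. Together with (3), this yields

$$\dot V\le y^\top Rx=-\sum_{l\ne i}R_{li}x_i^*\Big(\xi_i\log\frac{\xi_i}{\xi_l}-\xi_i+\xi_l\Big)\le0. \tag{6}$$

The sum vanishes only if $\xi$ is constant on each class, in which case $Py=0$ and $Rx=0$. If $R$ is irreducible, then $V$ is positive definite and LaSalle's principle completes the proof. For the general case we prove two claims by induction on $n$. Both are trivial for $n=1$.

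*Claim A. A solution of (2) that is bounded on $(-\infty,0]$ is the rest point.*

On the $\alpha$-limit set of this solution, $V$ equals the constant $V_\infty=\sup_{t\le0}V(t)$. By (6), solutions in that set satisfy $Py=0$ and $Pp=0$. For them, $(I\otimes P)x_h$ is bounded on $\mathbb R$ and solves an unforced Hurwitz equation, so it is zero. Hence $P\varrho=0$ and $V_\infty=0$. Thus $V\equiv0$ along the original solution. By Lemma 1 it is a lift, and the induction hypothesis applies.

*Claim B. Let $\zeta:(-\infty,0]\to\mathcal Z$ be bounded and Lipschitz, and let $x(t)\in\Delta_n$ be measurable. If*

$$\dot\zeta=\Pi Fx,\qquad x^\top\zeta=\max\zeta\quad\text{a.e.}, \tag{7}$$

*then $\zeta\equiv0$.*

Let $W=\frac12\zeta^\top P\zeta$. Then $\dot W=\zeta^\top Rx\le0$, because every term of (5) with $y=\zeta$ is nonnegative. Along a sequence of time shifts toward $-\infty$, $\zeta$ converges locally uniformly and $x$ converges weak-$*$. The limit $(\zeta',x')$ is a bounded solution of (7) on $\mathbb R$, along which $W$ equals $W_\infty=\sup_{t\le0}W(t)$.

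For almost every $t$, $R_{li}x'_i>0$ now implies $\zeta'_i=\zeta'_l$. It also implies $\dot\zeta'_i=\dot\zeta'_l$, since a Lipschitz function has zero derivative almost everywhere on its zero set. Using (5) with $y=\dot\zeta'$ gives $\dot\zeta'^\top P\dot\zeta'=0$. Hence $Rx'=P\dot\zeta'=0$. So $x'\in\operatorname{ran}X$, and the differences of $\zeta'$ within each class are constant in time.

Because $\zeta'$ is bounded, the time averages of $x'$ tend to $x^*$. Each class therefore has positive mass on a set of times of positive measure. At almost all of those times, all its members maximize $\zeta'$. Thus $P\zeta'=0$ and $W_\infty=0$.

It follows that $P\zeta\equiv0$ and $Rx=0$ a.e. We can write $\zeta=E\bar\zeta$ and $x=X\bar x$, where $(\bar\zeta,\bar x)$ solves (7) for $\bar F$ modulo $\mathbf 1$. The induction hypothesis gives $\zeta\equiv0$.

Now take any solution of (2). The state $x_h$ is bounded for $t\geq0$ because $p$ is bounded. If $r$ is unbounded, choose $t_k$ with

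$$M_k=\|r(t_k)\|=\max_{0\le t\le t_k}\|r(t)\|\to\infty.$$

Set $r=r(0)$ and $x=x^*$ at negative times. For $t\le0$, consider $r(t_k+M_kt)/M_k$ and $x(t_k+M_kt)$. By (1), $\max r-x^\top r$ is bounded. A subsequence therefore converges to a bounded solution of (7) with $\|\zeta(0)\|=1$, which contradicts Claim B. So the solution is bounded, and by Claim A its $\omega$-limit set is the rest point. ∎

**Example 1 (Symmetric games and their perturbations).** Let $F_0$ be symmetric and admissible, with equilibrium $x^0$. For $P=(-\Pi F_0\Pi)^+$ we have $PF_0=x^0\mathbf 1^\top-I$, whose off-diagonal entries are positive. This recovers the global convergence result of [10] for (2). The same $P$ works for every game near $F_0$.

For the congestion game of [10],

$$F_0=-\begin{bmatrix}3&0&1\\0&2&1\\1&1&3\end{bmatrix},\qquad P=\frac1{11}\begin{bmatrix}3&-1&-2\\-1&4&-3\\-2&-3&5\end{bmatrix}.$$

Suppose route 1 must yield to route 2 at an extra cost $\theta x_2$, so that $F=F_0-\theta e_1e_2^\top$. Only the second column of $PF$ changes, to $(4-3\theta,\ \theta-5,\ 1+2\theta)^\top/11$. For $0\le\theta\le4/3$ the game is strictly contractive and $PF$ is an irreducible generator. Its stationary distribution is the interior equilibrium, and every passive filter converges to it.

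**Remark 1.** The differential form of (6) would require symmetry. Suppose $P$ is symmetric, $P\mathbf 1=0$, $P\succ0$ on $\mathcal Z$, and $\operatorname{He}(PF\nabla\sigma(z))\preceq0$ for all $z$. Letting $\sigma(z)$ tend to the midpoint of an edge shows that every $e_i-e_l$ is an eigenvector of $PF$. Then $PF$ is scalar on $\mathcal Z$, and $\Pi F\Pi$ is symmetric.

## V. Periodic Orbits of Higher-Order Replicator Dynamics in Games Without a Certificate

Throughout this section, $F=\Pi F$ is admissible, $n\ge2$, and the only certificate is $P=0$.

The filter will have the high-gain form $h(s)=\epsilon^{-1}(\epsilon s+1+\psi(s))^{-1}$. For small $\epsilon$, the scaled score $\zeta\approx\epsilon z$ nearly satisfies $\zeta=Fx+u$, where $x$ is a best response to $\zeta$ and $u=-\psi\zeta$. We first study the static relation from $u$ to $\zeta$ and find a family of pulses on which it is nearly lossless. We then place these pulses at different times, so that one scalar $\psi$ with $\operatorname{Re}\psi>-1$ regenerates all of them. A fixed point argument gives an exact cycle.

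### A. The static response

For $u\in\mathcal Z$, let $\mathcal S(u)\subset\mathcal Z$ be the set of equilibrium payoff vectors of the contractive game $x\mapsto Fx+u$:

$$\mathcal S(u)=\{\zeta=Fx+u:\ x\in\Delta_n,\ x^\top\zeta=\max\zeta\}.$$

This relation has nonempty values and a closed graph, and $\|\zeta\|\le\|u\|+C$ for $\zeta\in\mathcal S(u)$.

**Lemma 2.**

1. *There is $\rho>0$ such that $\mathcal S(u)=\{0\}$ for $\|u\|\le\rho$.*
2. *Outside a finite union of affine hyperplanes of $\mathcal Z$, $\mathcal S$ is single-valued and locally affine. Points outside this union are called generic.*
3. *The matrices $\operatorname{He}(u\,\mathcal S(u)^\top)$, with $u$ generic, generate all symmetric matrices on $\mathcal Z$ as a convex cone.*

*Proof.* For small $u$, the equation $Fx+u=0$ has an interior solution. It is an isolated equilibrium, so by convexity it is the only one. This proves part 1.

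For a nonempty set $I$ of strategies, consider the linear system requiring that $x$ be supported in $I$, that $\mathbf 1^\top x=1$, and that $Fx+u$ be constant on $I$. If this system is singular, it is solvable only for $u$ in a proper affine subspace. Otherwise its solution is affine in $u$, and it is an equilibrium exactly when finitely many affine inequalities in $u$ hold. Exclude hyperplanes containing all these subspaces and the boundaries of all the nonconstant inequalities. At a remaining point the equilibria are finite in number, hence unique, and the same $I$ gives the equilibrium in a neighborhood. This proves part 2.

If part 3 fails, there is a symmetric $P\ne0$ with $P\mathbf 1=0$ and $u^\top P\mathcal S(u)\ge0$ at all generic $u$. If $\zeta\in\mathcal Z$ and $\zeta_i=\max\zeta$, then $\zeta\in\mathcal S(\zeta-Fe_i)$. By density, $\zeta^\top P(\zeta-Fe_i)\ge0$ for all such $\zeta$. Taking $\zeta=-s\Pi e_l$ with $l\ne i$ and $s\downarrow0$ gives $(PF)_{li}\ge0$. Thus $P$ is a nonzero certificate, a contradiction. ∎

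If $\bar u$ is generic or zero, then Lemma 2 and the growth bound give

$$\|\zeta-\mathcal S(\bar u)\|\le C_{\bar u}\|u-\bar u\|\qquad\text{for all } u\in\mathcal Z,\ \zeta\in\mathcal S(u). \tag{8}$$

Call a finite family of generic points $\bar u_a$ with weights $w_a>0$ *balanced* if the vectors $\mathcal S(\bar u_a)$ span $\mathcal Z$ and

$$\textstyle\sum_a w_a\operatorname{He}\big(\bar u_a\mathcal S(\bar u_a)^\top\big)=0.$$

Every finite weighted family of generic points can be enlarged to a balanced one. First add generic points $\zeta-Fe_1$ with $\zeta_1=\max\zeta$ to obtain spanning. Then use Lemma 2(3) to cancel the sum.

### B. Nearly lossless pulses

A *pulse* is a function $u(t)=\vartheta(t)\bar u$, where $\bar u$ is generic and $\vartheta$ is a real Schwartz function with $\operatorname{supp}\hat\vartheta\subset[-1,1]$. The line $\mathbb R\bar u$ has finitely many nongeneric points, and $\vartheta$ is analytic. Hence the *response* $\zeta(t)=\mathcal S(u(t))$ is uniquely defined almost everywhere. It is bounded and has compact support.

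**Lemma 3.** *For every $\delta>0$ there are pulses $u_1,\dots,u_N$, with responses $\zeta_1,\dots,\zeta_N$, such that*

$$\Big|\operatorname{Re}\sum_a\overline{v^\top\hat u_a(\omega)}\;v^\top\hat\zeta_a(\omega)\Big|<\delta\sum_a|v^\top\hat\zeta_a(\omega)|^2 \tag{9}$$

*for all $|\omega|\le1$ and all nonzero $v\in\mathcal Z+j\mathcal Z$.*

*Proof.* Put

$$Q(f,g)=\delta|v^\top g|^2\pm\operatorname{Re}\big(\overline{v^\top f}\,v^\top g\big).$$

We need $\sum_aQ(\hat u_a,\hat\zeta_a)>0$ on the compact set $\mathcal K$ of triples $(\omega,v,\pm)$ with $|\omega|\le1$ and $\|v\|=1$. We use the following consequence of the uniform law of large numbers. If a random continuous function on $\mathcal K$ has integrable supremum norm and an everywhere positive mean, then some finite sum of its realizations is everywhere positive.

*Step 1: Excursions from nonzero base points.* Take a balanced family $(\bar u_a,w_a)$ with $\sum_aw_a=1$. The functions $\varphi_a(\lambda)=\mathcal S(\lambda\bar u_a)$ are piecewise affine with finitely many breakpoints, at which they may jump. Choose a real even Schwartz function $b\ne0$ with $\hat b\ge0$ supported in $[-1,1]$. Then $|b(t)|<b(0)$ for $t\ne0$. Scale $b$ so that every $\varphi_a$ vanishes for $|\lambda|\le2b(0)$ and is affine for $|\lambda-1|\le b(0)$.

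Draw independently an index $a$ with law $(w_a)$, a uniform $\lambda\in(0,1)$, and a uniform sign $\varsigma$. Set

$$\bar u=\lambda\bar u_a,\qquad f(t)=\varsigma b(t)\bar u_a,\qquad g(t)=\mathcal S(\bar u+f(t))-\mathcal S(\bar u).$$

If $\lambda$ is at distance $s$ from the breakpoints, then

$$\|g\|_{L^1}\le C\big(1+\operatorname{meas}\{|b|\ge s\}\big)\le C(1+s^{-1/4}).$$

Hence $\mathbb E\|g\|_{L^1}^2<\infty$. For $|s|\le b(0)$ we have

$$\int_0^1\big(\varphi_a(\lambda+s)-\varphi_a(\lambda)\big)d\lambda=s\,\varphi_a(1)+\tfrac12s^2\varphi_a'(1).$$

Averaging over $\varsigma$ removes the quadratic term and gives

$$\mathbb E\big[\hat f\hat g^{\mathsf H}\big]=\hat b^2\sum_aw_a\bar u_a\mathcal S(\bar u_a)^\top.$$

This matrix is real and skew-symmetric, so $\mathbb EQ(\hat f,\hat g)=\delta\,\mathbb E|v^\top\hat g|^2$.

To see that this mean is positive, choose $a$ such that $\varphi=v^\top\varphi_a$ has $\varphi(1)\ne0$. Let $\lambda_0\in[2b(0),1)$ be the largest number such that $\varphi=0$ a.e. on $(0,\lambda_0)$. Immediately to the right of $\lambda_0$, $\varphi$ is a nonzero affine function, so its complex argument has a limit at $\lambda_0$. Take $\varsigma=1$ and $\lambda=\lambda_0-b(0)+s$ with $s>0$ small. Then $v^\top g$ is nonzero and supported in $\{b\ge b(0)-s\}$, which shrinks to $\{0\}$ as $s\downarrow0$. On that set, $v^\top g(t)e^{-j\omega t}$ has nearly constant argument. Thus $v^\top\hat g(\omega)\ne0$ with positive probability.

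Select finitely many realizations $(\bar u,f)$, with $\bar u$ generic, for which $\sum Q(\hat f,\hat g)>0$ on $\mathcal K$. Enlarge their base points to a balanced family, assigning $f=0$ to the new points, and normalize the weights. This gives a new random pair $(\bar u,f)$ with finitely many values. Writing $\bar\zeta=\mathcal S(\bar u)$, there is $c_*>0$ such that

$$\mathbb EQ(\hat f,\hat g)\ge c_*,\qquad \mathbb EQ(\bar u,\bar\zeta)\ge c_*\qquad\text{on }\mathcal K. \tag{10}$$

*Step 2: Many excursions on a long plateau.* Fix a real Schwartz function $b_0$ with $\hat b_0$ supported in $[-1,1]$ and $\hat b_0(0)=1$. Let $\theta_\ell=1_{[0,\ell]}*b_0$. Then $\|\theta_\ell-1_{[0,\ell]}\|_{L^1}\le C$ for all $\ell>0$. Draw $s_1,\dots,s_M$ uniformly from $(0,1)$, independently of each other and of $(\bar u,f)$. Define the random pulse $u$ and the error $e$ by

$$u=\theta_\ell\bar u+\sum_{m=1}^Mf(\cdot-\ell s_m),\qquad e=\mathcal S(u)-1_{[0,\ell]}\bar\zeta-\sum_{m=1}^Mg(\cdot-\ell s_m).$$

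In this step, $C$ is independent of $M$ and $\ell$. By (8),

$$\|e(t)\|\le C|\theta_\ell(t)-1_{[0,\ell]}(t)|+C\sum_m\|f(t-\ell s_m)\|.$$

Given $M$, choose $D_M$ with $M\int_{|t|>D_M}\|f\|\le1$ for every value of $f$. Outside the intervals $|t-\ell s_m|\le D_M$, the integral of $\|e\|$ is at most $C$. On these intervals, almost surely, $u(\ell s_m+t)\to\bar u+f(t)$ as $\ell\to\infty$. The limit is generic for almost every $t$, so the integral of $\|e\|$ over them tends to zero. By dominated convergence, $\mathbb E\|e\|_{L^1}^2\le C$ once $\ell$ is large in terms of $M$.

Let $\tau=\hat 1_{[0,\ell]}(\omega)$ and $\Sigma=\sum_me^{-j\omega\ell s_m}$. With $\zeta=\mathcal S(u)$,

$$\hat u=\tau\bar u+\Sigma\hat f+O(1),\qquad \hat\zeta=\tau\bar\zeta+\Sigma\hat g+\hat e.$$

Moreover, $\mathbb E\Sigma=M\tau/\ell$ and $\mathbb E|\Sigma|^2\ge M$. Put $\Theta^2=|\tau|^2+\mathbb E|\Sigma|^2$. Expanding $Q$, and using (10) and the Cauchy–Schwarz inequality, gives

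$$\mathbb EQ(\hat u,\hat\zeta)\ge(c_*-CM/\ell)\Theta^2-C\Theta-C.$$

Since $\Theta^2\ge M$, this is positive on $\mathcal K$ if we choose first $M$ and then $\ell$ large. Finitely many realizations of $u$ give (9). ∎

### C. Regenerating the pulses with one scalar multiplier

Let $L^2_T$ and $H^1_T$ be the Lebesgue and Sobolev spaces of $T$-periodic functions with values in $\mathcal Z$. Write $\omega_k=2\pi k/T$, and let $c_k(\zeta)$ be the Fourier coefficients of $\zeta$. In the next lemma the multiplier depends on $\zeta$. It will be frozen at a fixed point in the proof of Theorem 2.

**Lemma 4.** *There exist $T>0$, a set $\mathcal U\subset H_T^1$, and functionals $\psi_k:L_T^2\to\mathbb C$, $k\in\mathbb Z$, with the following properties.*

1. *The set $\mathcal U$ is nonempty, convex and compact in the uniform norm. It contains no constant function.*
2. *The $\psi_k$ are uniformly bounded and are continuous along weakly convergent sequences. They satisfy $\psi_{-k}=\overline{\psi_k}$, $\operatorname{Re}\psi_k\ge-3/4$, and $\psi_k=0$ for $|\omega_k|\ge2$.*
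3. *If $u\in\mathcal U$ and $\zeta\in L^2_T$ satisfy $\zeta(t)\in\mathcal S(u(t))$ a.e., then*
$$\Phi(\zeta):=c_0(\zeta)-\sum_{k\ne0}\psi_k(\zeta)\,c_k(\zeta)\,e^{j\omega_kt} \tag{11}$$
*lies in the $H_T^1$-interior of $\mathcal U$.*

*Proof.* *Step 1: A matrix coupling.* Identify $\mathcal Z$ with $\mathbb R^d$ isometrically, and apply Lemma 3 with $\delta=1/(10d)$. Let $U(\omega),Z(\omega)\in\mathbb C^{N\times d}$ have rows $\hat u_a^\top$ and $\hat\zeta_a^\top$. By (9), $Z$ has rank $d$ on $[-1,1]$, and hence on a slightly larger symmetric compact interval $J\subset(-2,2)$. Choose a smooth even cutoff $0\le\chi\le1$, equal to one on $[-1,1]$ and supported in the interior of $J$. Define

$$G=UZ^+,\qquad \Pi_Z=ZZ^+,\qquad \Psi=-G+G^{\mathsf H}(I-\Pi_Z)+\delta\chi\Pi_Z,$$

and extend $\Psi$ by zero outside $J$. Then $\Psi$ is smooth, $\Psi(-\omega)=\overline{\Psi(\omega)}$, and

$$(\Psi-\delta\chi I)Z=-U.$$

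Its Hermitian part is $H=\delta\chi\Pi_Z-\operatorname{He}(\Pi_ZG\Pi_Z)$. By (9), $0\preceq H\preceq2\delta\Pi_Z$. In particular, $\operatorname{tr}H\le1/5$.

*Step 2: Replication.* Make $K\ge2$ copies of each pulse and index them by $\alpha=1,\dots,NK$. Let $\tilde U,\tilde Z\in\mathbb C^{NK\times d}$ be the corresponding matrices. If $\alpha$ and $\beta$ are copies of $a$ and $a'$, set

$$\Gamma_{\alpha\beta}=\begin{cases}0,&\alpha=\beta,\\ \Psi_{aa}/(K-1),&\alpha\ne\beta,\ a=a',\\ \Psi_{aa'}/K,&a\ne a'.\end{cases}$$

Then $(\Gamma-\delta\chi I)\tilde Z=-\tilde U$. Let $\eta\in\mathbb C^{NK}$ have entries of modulus one, and let $s_a$ be the sum of its entries over the copies of $a$. Then

$$\operatorname{Re}\eta^{\mathsf H}\Gamma\eta=\frac{s^{\mathsf H}Hs}{K}+\sum_aH_{aa}\Big(\frac{|s_a|^2}{K(K-1)}-\frac K{K-1}\Big)\ge-\frac25.$$

Fix $K$ so large that $\|\Gamma_{\alpha\beta}\hat\zeta_\gamma\|_{L^1}\le\rho/16$ for all $\alpha,\beta,\gamma$.

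*Step 3: Exact correction.* Let $Y$ satisfy $Y(-\omega)=\overline{Y(\omega)}$ and $\|Y-\tilde Z\|_{C^2(J)}\le\mu$. Denote its rows by $Y_\alpha$, and let $Y^{(\alpha)}$ be $Y$ with row $\alpha$ replaced by zero. For small $\mu$, $Y^{(\alpha)}$ has rank $d$ on $J$ because $K\ge2$. Define $\Gamma^Y$ by adding to row $\alpha$ of $\Gamma$ the row

$$-\big[\tilde U+(\Gamma-\delta\chi I)Y\big]_\alpha\,(Y^{(\alpha)})^+.$$

Column $\alpha$ of $(Y^{(\alpha)})^+$ is zero, and $(Y^{(\alpha)})^+Y=I$. Hence $\Gamma^Y$ has zero diagonal, is supported in $\operatorname{supp}\chi$, and satisfies

$$(\Gamma^Y-\delta\chi I)Y=-\tilde U. \tag{12}$$

It depends continuously on $Y$ in $C^2$ and equals $\Gamma$ at $Y=\tilde Z$. Fix $\mu$ so small that the matrices $\Gamma^Y$ are bounded in $C^2$ and, for all $\eta$ as above,

$$\operatorname{Re}\eta^{\mathsf H}\Gamma^Y\eta\ge-\tfrac12,\qquad \|\Gamma^Y_{\alpha\beta}Y_\gamma\|_{L^1}\le\rho/8. \tag{13}$$

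Choose $D$ with $\|u_\alpha(t)\|\le\rho/4$ for all $\alpha$ and all $|t|\ge D$. Then $\zeta_\alpha$ is supported in $[-D,D]$. The relation $\mathcal S$ is locally bounded, has a closed graph, and is single-valued at $u_\alpha(t)$ for almost every $t$. Thus, if inputs tend uniformly to $u_\alpha$ on $[-D,D]$, any measurable responses tend to $\zeta_\alpha$ in $L^1(-D,D)$. We can therefore fix $\kappa\in(0,\rho/4]$ with the following property. If each input is within $\kappa$ of $u_\alpha$ on $[-D,D]$, the Fourier transforms of the responses restricted to $[-D,D]$ form a matrix within $\mu$ of $\tilde Z$ in $C^2(J)$.

*Step 4: Placement in time.* For $L>2D$, set $t_\alpha=5^\alpha L$ and $T=5^{NK+1}L$. Call the intervals $[t_\alpha-D,t_\alpha+D]$, modulo $T$, the *windows*. Let $\mathcal U_0$ consist of the $u\in H_T^1$ such that

$$\|u(t_\alpha+t)-u_\alpha(t)\|\le\kappa\ \text{ for } |t|\le D,\qquad \|u\|\le\rho\ \text{ outside the windows}.$$

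This set is nonempty and convex. It contains no constant, because some $u_\alpha$ has norm greater than $\rho$ inside $[-D,D]$ and norm at most $\rho/4$ at $D$.

For $\zeta\in L_T^2$, let $Y$ have as rows the Fourier transforms of $\zeta(t_\alpha+\cdot)1_{[-D,D]}$. If necessary, retract $Y$ radially onto the $C^2(J)$-ball of radius $\mu$ about $\tilde Z$. Define $\psi_k(\zeta)=\psi(\omega_k)$, where

$$\psi(\omega)=-\delta\chi(\omega)+\sum_{\alpha\ne\beta}\Gamma^Y_{\alpha\beta}(\omega)e^{-j\omega(t_\alpha-t_\beta)}.$$

Weak convergence of $\zeta$ implies convergence of $Y$ in $C^2(J)$. Together with (13) for $\eta_\alpha=e^{j\omega t_\alpha}$, this proves part 2.

Now let $u\in\mathcal U_0$ and $\zeta\in\mathcal S(u)$ a.e. Then $\zeta$ vanishes outside the windows, and no retraction occurs. Hence $Tc_k(\zeta)^\top=\sum_\gamma Y_\gamma(\omega_k)e^{-j\omega_kt_\gamma}$. By (12),

$$-\psi\sum_\gamma Y_\gamma e^{-j\omega t_\gamma}=\sum_\alpha\hat u_\alpha^\top e^{-j\omega t_\alpha}-\sum_{\beta\notin\{\alpha,\gamma\}}\Gamma^Y_{\alpha\beta}Y_\gamma\, e^{-j\omega(t_\alpha+t_\gamma-t_\beta)},$$

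where the last sum runs over triples $(\alpha,\beta,\gamma)$. By Poisson summation, $-\sum_k\psi_kc_ke^{j\omega_kt}$ is the $T$-periodization of the inverse transform of this function. It consists of the pulses $u_\alpha(\cdot-t_\alpha)$ and of *echoes* centered at $t_\alpha+t_\gamma-t_\beta$.

By (13), every echo has norm at most $\rho/8$. By the $C^2$ bounds, every echo and pulse is at most $C/s^2$ at distance $s$ from its center, with $C$ independent of $L$.

Base-five expansions with digits in $\{-2,\dots,2\}$ are unique. Hence no echo is centered at a pulse, and at most two echoes share a center. This remains true modulo $T$, since all centers lie in an interval of length less than $T$. All centers belong to $L\mathbb Z$. At any time, the terms not centered at a chosen nearest point of $L\mathbb Z$ therefore contribute $O(L^{-2})$. Replacing the constant term by $c_0(\zeta)$, as in (11), contributes $O(L^{-1})$.

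It follows that $\Phi(\zeta)$ is within $O(L^{-1})$ of $u_\alpha(\cdot-t_\alpha)$ on window $\alpha$. Outside the windows its norm is at most $\rho/4+O(L^{-1})$. These bounds are uniform in $u$ and $\zeta$. Fix $L$ so that the errors are at most $\kappa/2$.

These functions $\Phi(\zeta)$ are uniformly bounded trigonometric polynomials of bounded degree. For large $\Lambda$, they therefore lie in the $H_T^1$-interior of the nonempty set

$$\mathcal U=\{u\in\mathcal U_0:\|\dot u\|_{L^2_T}\le\Lambda\}.$$

This set is closed under uniform convergence, and it is compact by the Arzelà–Ascoli theorem. ∎

### D. An exact cycle with a rational filter

**Theorem 2.** *Let $F$ be an admissible game with $n\ge2$ and no nonzero certificate. Then there is a strictly passive filter $h$ for which (2) has a cycle.*

*Proof.* Fix $T$, $\mathcal U$ and $\psi_k$ from Lemma 4.

*Step 1: Rational interpolation.* Given $\zeta\in L_T^2$, put $\nu_k=\psi_k/(2+\psi_k)$. Since $\operatorname{Re}\psi_k\ge-3/4$, we have $|\nu_k|^2\le|\psi_k|^2/(1+|\psi_k|^2)$. Thus $|\nu_k|\le\bar\nu<1$, uniformly in $k$ and $\zeta$. Define the real rational functions

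$$w_\epsilon(s)=\sum_k\frac{\epsilon\nu_k}{s-j\omega_k+\epsilon},\qquad \psi^\epsilon=\frac{2w_\epsilon}{1-w_\epsilon},\qquad h(s)=\frac1{\epsilon\,(\epsilon s+1+\psi^\epsilon(s))}. \tag{14}$$

The sum is finite. For $\operatorname{Re}s\ge0$, each of its terms has modulus at most $\bar\nu$, and all but at most one are $O(\epsilon)$. Hence $|w_\epsilon|\le(1+\bar\nu)/2$ there for small $\epsilon$. So $1+\psi^\epsilon=(1+w_\epsilon)/(1-w_\epsilon)$ is bounded on the closed right half-plane, and its real part has a positive lower bound. Therefore $h$ is stable, strictly proper and strictly passive.

We also have $w_\epsilon(j\omega_k)=\nu_k+O(\epsilon/(1+|k|))$, and hence $\psi^\epsilon(j\omega_k)=\psi_k+O(\epsilon/(1+|k|))$. Let $\Phi_\epsilon$ be given by (11) with $\psi^\epsilon(j\omega_k)$ in place of $\psi_k$. Then $\Phi_\epsilon:L_T^2\to H_T^1$ is continuous and

$$\|\Phi_\epsilon(\zeta)-\Phi(\zeta)\|_{H_T^1}\le C\epsilon\|\zeta\|_{L_T^2}. \tag{15}$$

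*Step 2: A self-map.* Let $\mathcal B\subset\mathcal Z$ be a closed ball containing all values $Fx+u(t)$ with $x\in\Delta_n$ and $u\in\mathcal U$. For $(u,\zeta^0)\in\mathcal U\times\mathcal B$, solve on $[0,T]$

$$\epsilon\dot\zeta=-\zeta+Fx+u,\qquad \dot r=Fx,\qquad x=\sigma(r+\zeta/\epsilon), \tag{16}$$

with $\zeta(0)=\zeta^0$ and $r(0)=0$. Then $\zeta$ stays in $\mathcal B$, and $r$ is bounded independently of $\epsilon$. Regard $\zeta$ as an element of $L_T^2$. We claim that, for small $\epsilon$, $\Phi_\epsilon(\zeta)\in\mathcal U$ for every choice of $(u,\zeta^0)$.

Otherwise there are counterexamples $(u_\epsilon,\zeta_\epsilon,r_\epsilon,x_\epsilon)$ along a sequence $\epsilon\to0$. After passing to a subsequence, $u_\epsilon\to u\in\mathcal U$ uniformly and $(\zeta_\epsilon,x_\epsilon)\to(\zeta,x)$ weakly in $L^2$. Then $x(t)\in\Delta_n$ a.e. Since $\epsilon\dot\zeta_\epsilon\to0$ in distributions, $\zeta=Fx+u$.

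By (1), the function $\epsilon\log\sum_i\exp(r_{\epsilon,i}+\zeta_{\epsilon,i}/\epsilon)$ is uniformly bounded. Its derivative is $x_\epsilon^\top(\dot\zeta_\epsilon+\epsilon Fx_\epsilon)$, so $\int_0^Tx_\epsilon^\top\dot\zeta_\epsilon=O(1)$. Using (1) again, and then (16), we obtain

$$\int_0^T\max\zeta_\epsilon\le\int_0^Tx_\epsilon^\top\zeta_\epsilon+O(\epsilon)=\int_0^Tx_\epsilon^\top(Fx_\epsilon+u_\epsilon)+O(\epsilon).$$

The maximum is a convex function. By contractiveness, $x^\top Fx$ is concave on $\Delta_n$. Weak semicontinuity therefore gives

$$\int_0^T\max\zeta\le\int_0^Tx^\top(Fx+u)=\int_0^Tx^\top\zeta.$$

Thus $x^\top\zeta=\max\zeta$ a.e., which means that $\zeta(t)\in\mathcal S(u(t))$ a.e. By Lemma 4(2) and (15), $\Phi_\epsilon(\zeta_\epsilon)\to\Phi(\zeta)$ in $H_T^1$. By Lemma 4(3), this limit is interior to $\mathcal U$. This contradiction proves the claim.

*Step 3: The fixed point.* Fix a sufficiently small $\epsilon$. The map $(u,\zeta^0)\mapsto(\Phi_\epsilon(\zeta),\zeta(T))$ is a continuous self-map of the compact convex set $\mathcal U\times\mathcal B$. By Schauder's theorem it has a fixed point. Let $h$ be the filter (14) associated with this fixed point, and put $p=Fx$.

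We have $\zeta(T)=\zeta(0)$ and $c_0(u)=c_0(\zeta)$. Integrating (16) gives $c_0(p)=0$, so $r(T)=r(0)$. All signals therefore extend periodically. For $k\ne0$, (16) and $u=\Phi_\epsilon(\zeta)$ give

$$c_k(\zeta)/\epsilon=h(j\omega_k)\,c_k(p).$$

Hence $(\zeta-c_0(\zeta))/\epsilon$ is the periodic response of $h(s)I_n$ to $p$. Take the corresponding periodic filter state, and take $r+c_0(\zeta)/\epsilon$ as the integrator state. These form a periodic solution of (2) with $z=r+\zeta/\epsilon$.

If $x$ were constant, then $p$, $\zeta$ and $u$ would be constant. This is impossible because $u\in\mathcal U$. ∎

## VI. The Games in Which Passivity Implies Global Convergence

Theorems 1 and 2 combine into the main result.

**Theorem 3.** *For a contractive matrix game $F$ with an isolated interior Nash equilibrium $x^*$, the following are equivalent.*

1. *For every passive filter, every solution of (2) satisfies $x(t)\to x^*$.*
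2. *No strictly passive filter gives (2) a cycle.*
3. *The game $F$ is Markovian.*

*These properties can be decided by solving at most $n-1$ linear programs.*

*Proof.* Theorem 1 shows that 3 implies 1, and clearly 1 implies 2. We prove that 2 implies 3 by induction on $n$, the case $n=1$ being trivial. By Theorem 2, $F$ has a nonzero certificate. By Lemma 1, a cycle of its quotient game would lift to a cycle of $F$. The quotient therefore satisfies 2 and is Markovian by induction. Hence $F$ is Markovian.

This argument applies to every nonzero certificate, so the choice of certificate does not matter. By Lemma 1, a certificate is nonzero exactly when the generator $PF$ is nonzero, that is, when $\operatorname{tr}(PF)<0$. To decide the properties, solve (4) together with $\operatorname{tr}(PF)=-1$. If this program is infeasible, the game is not Markovian. Otherwise pass to the quotient, which has fewer strategies, and repeat until a program is infeasible or one strategy remains. ∎

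**Corollary 1.** *Let $F$ be an admissible zero-sum game with $n\ge2$, so that $w^\top Fw=0$ on $\mathcal Z$. Then some strictly passive filter gives (2) a cycle. The same holds for every admissible game sufficiently close to $F$.*

*Proof.* The matrix $\Pi F\Pi$ is skew-symmetric, so every certificate has $\operatorname{tr}(PF)=\operatorname{tr}(P\Pi F\Pi)=0$ and must vanish. By compactness of the unit sphere of symmetric matrices, the absence of a nonzero certificate is an open condition on $F$. Theorem 2 applies. ∎

**Example 2 (Cyclic games).** Consider

$$F=\begin{bmatrix}0&a&b\\b&0&a\\a&b&0\end{bmatrix},\qquad a+b\ge0,\quad (a,b)\ne(0,0).$$

This game is admissible, and it is strictly contractive when $a+b>0$. Certificates are positive semidefinite, so averaging a nonzero one over cyclic permutations gives a positive multiple of $\Pi$. The off-diagonal entries of $\Pi F$ are $(2a-b)/3$ and $(2b-a)/3$. By Theorem 3, every passive filter converges globally if and only if

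$$a\le2b\quad\text{and}\quad b\le2a.$$

This fails in every Rock–Paper–Scissors game of the family, where $a<0<b$. The example of [10] is $(a,b)=(-1,1)$. When $a+b>0$, standard replicator dynamics converge from every interior state [2], so adding a strictly passive filter can destroy global convergence. By [10, Theorem 2], the resulting cycle coexists with a locally asymptotically stable equilibrium.

## VII. Conclusion

We characterized the contractive matrix games with an isolated interior equilibrium in which passivity of the payoff filter guarantees global convergence. They are the Markovian games. This class contains a neighborhood of the symmetric games and excludes a neighborhood of the zero-sum games. Outside it, convergence fails through an exact periodic orbit of a finite-dimensional strictly passive learning rule.

The construction uses a filter of high order and high gain, and it does not determine whether the cycle is attracting. The least filter order that permits a cycle, and the corresponding criterion for nonlinear games, remain open.
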